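# A Short Proof of the Limit Laws and the Bias Formula for Pseudodistance Model Selection Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** The model selection criteria of Toma, Karagrigoriou and Trentou rest on two results for smooth, identifiable, correctly specified models. One is a limit theorem for the local minimum pseudodistance estimator, which presupposes a nonsingular Hessian and finite variances. The other is a formula for the expected overall discrepancy, which presupposes that its expectations are finite. We derive both from one first-order identity for the ratio of the empirical criterion to its mean. Under additional second-moment conditions and with a nonsingular Hessian, we also show that the remainders of the formula are $o(1/n)$ in mean. This gives the exact first-order bias of the criterion for the univariate normal model.

**Keywords:** model selection; minimum pseudodistance estimation; asymptotic unbiasedness

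## 1. Introduction

Criteria of Akaike type estimate the discrepancy between a fitted model and the true one, with a correction for using the same data twice [1,2]. Robust criteria arise when the Kullback–Leibler divergence is replaced by a measure less sensitive to outliers, such as the density power divergence in [3]. The pseudodistances considered here appear in [4] as type 0 divergences and in [5] as $\gamma$-divergences, and the associated estimators are studied in [6]. Toma, Karagrigoriou and Trentou [7] built selection criteria on them. A version for non-identically distributed observations is given in [8].

Two results carry the theory in [7]. Its only numbered theorem, Theorem 1, gives the consistency and limit laws of the estimator. The proof, in [6], uses a separate Taylor expansion for each of three assertions, and the law of the iterated logarithm to control the criterion on a shrinking sphere. The central new result of [7], Proposition 3, is the bias formula. Its proof computes the Hessians of the theoretical and empirical discrepancies and expands each discrepancy to second order, obtaining half of the penalty from each. This is the usual route for AIC [9], and the argument in [8] starts in the same way.

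In this paper we prove both results by one argument. We divide the empirical criterion by its mean and write the quotient as $1+Z_n$. Then $Z_n$ is a centered average, so its Hessian tends to zero and need not be computed. Its gradient is therefore nearly constant between the true parameter and the estimator, and the estimating equation gives the constant. Evaluating this identity at one endpoint yields the limit theorem. Integrating it along the segment yields the whole quadratic penalty. The two Hessian formulas, the two half-penalty expansions, the shrinking sphere and the law of the iterated logarithm all drop out. No result of [6,7] is assumed.

Several ingredients are borrowed. Deterministic treatments of smooth M-estimators are developed by Kuchibhotla [10] and Spokoiny [11]. The latter's reduction of smooth additive perturbations to linear ones is the idea closest to ours. The consistency argument is Wald's [12], the uniform law of large numbers is classical [13], and Lemma 3 adapts the usual proof of the information identity. The final expansion of the logarithm is the one in [7]. The need for moment bounds in derivations of AIC is discussed in [14]. Our contribution is the use of the quotient and the common proof that it allows.

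Section 2 contains the basic identity and the limit theorem. Section 3 gives the bias formula and some complements, and Section 4 applies them to the normal model. The proofs are in Appendix A.

## 2. Minimum Pseudodistance Estimators

Fix $\gamma>0$. The pseudodistance between densities $p$ and $q$ with respect to the Lebesgue measure $\lambda$ is

$$
R_\gamma(p,q)=\frac1{\gamma+1}\ln\int p^{\gamma+1}d\lambda+\frac1{\gamma(\gamma+1)}\ln\int q^{\gamma+1}d\lambda-\frac1\gamma\ln\int p^\gamma q\,d\lambda. \tag{1}
$$

Consider an identifiable family of densities $p_\theta$, $\theta\in\Theta\subset\mathbb R^d$, with $\int p_\theta^{\gamma+1}d\lambda<\infty$. The observations $X_1,X_2,\dots$ are independent with law $P$ and density $p_{\theta_0}$, where $\theta_0$ is interior to $\Theta$. We write $Pg=\int g\,dP$ and $P_ng=n^{-1}\sum_{i\le n}g(X_i)$. Dots denote derivatives in $\theta$. Put

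$$
h(x,\theta)=\frac{p_\theta^\gamma(x)}{\big(\int p_\theta^{\gamma+1}d\lambda\big)^{\gamma/(\gamma+1)}},\qquad H(\theta)=Ph(\cdot,\theta),\qquad H_n(\theta)=P_nh(\cdot,\theta). \tag{2}
$$

Minimizing $R_\gamma(p_\theta,p_{\theta_0})$ amounts to maximizing $H$. By Hölder's inequality and identifiability,

$$
H(\theta)\le H_0:=H(\theta_0)=\Big(\int p_{\theta_0}^{\gamma+1}d\lambda\Big)^{1/(\gamma+1)},\quad\text{with equality only at }\theta_0. \tag{3}
$$

The regularity conditions are those of [7].

**(C1)** For $\lambda$-almost every $x$, the map $\theta\mapsto p_\theta(x)$ is of class $C^3$.

**(C2)** On a neighborhood of $\theta_0$, the partial derivatives of $h(x,\cdot)$ of orders one to three are bounded in absolute value by a $P$-integrable function $a(x)$.

**(C3)** The matrices $S=-P\ddot h(\cdot,\theta_0)$ and $M=P[\dot h(\cdot,\theta_0)\dot h(\cdot,\theta_0)^t]$ exist.

By (C2), $H$ is continuous near $\theta_0$. Fix a closed ball $K$ centered at $\theta_0$, interior to the neighborhood in (C2), on which $H>0$. Let $\widehat\theta_n$ be a measurable maximizer of $H_n$ on $K$. One exists because $H_n$ is measurable in the sample and continuous on the compact set $K$ ([13], Lemma 2). Write $\delta_n=\widehat\theta_n-\theta_0$.

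The estimator is thus local, as in Theorem 1 of [7]. This cannot be avoided in general: in the normal model, $H_n(m,\sigma)\to\infty$ when $m=X_1$ and $\sigma\to0$.

For $\theta\in K$, define

$$
k(x,\theta)=\frac{h(x,\theta)}{H(\theta)}=\frac{p_\theta^\gamma(x)}{Pp_\theta^\gamma},\qquad Z_n(\theta)=P_nk(\cdot,\theta)-1. \tag{4}
$$

Then $Z_n(\theta)$ is a centered average for every $\theta$, and

$$
H_n=H\,(1+Z_n). \tag{5}
$$

For $Z\in C^2(K)$, let $\|Z\|_K=\max_K\big(|Z|+\|\dot Z\|+\|\ddot Z\|\big)$. All constants implied by $O(\cdot)$ are nonrandom and independent of $n$.

**Lemma 1.** *Under (C1) and (C2), $H$ has a Lipschitz Hessian on $K$, with $\dot H(\theta_0)=P\dot h(\cdot,\theta_0)=0$ and $\ddot H(\theta_0)=-S$. Moreover, $\|Z_n\|_K\to0$ almost surely.*

The next lemma is deterministic and contains the basic identity.

**Lemma 2.** *Assume (C1) and (C2). Let $Z\in C^2(K)$, $\widehat\theta=\theta_0+\delta\in K$ and $\tau=\|Z\|_K+\|\delta\|$.*

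*(a) If $\widehat\theta$ maximizes $H(1+Z)$ on $K$, then $\delta\to0$ uniformly as $\|Z\|_K\to0$. In particular, $\widehat\theta$ is an interior stationary point once $\|Z\|_K$ is small enough.*

*(b) If $\widehat\theta$ is a stationary point of $H(1+Z)$ and $\tau\le1/2$, then*

$$
\dot Z(\theta)=H_0^{-1}S\delta+O(\tau\|\delta\|)\quad\text{for all }\theta\text{ on the segment }[\theta_0,\widehat\theta], \tag{6}
$$

*and consequently*

$$
Z(\widehat\theta)-Z(\theta_0)=H_0^{-1}\delta^tS\delta+O(\tau\|\delta\|^2). \tag{7}
$$

*The implied constants depend only on $H$ and $K$.*

We can now state Theorem 1 of [7], where $H_0$ and $H_n(\widehat\theta_n)$ are denoted by $R_\gamma(\theta_0)$ and $\widehat R_\gamma(\theta_0)$. That statement presupposes that $S^{-1}$ and $\sigma^2(\theta_0)$ exist, and we make this explicit.

**Theorem 1.** *Assume (C1)–(C3), with $S$ nonsingular.*

*(a) Almost surely, for all large $n$, $\widehat\theta_n$ is a local maximizer of $H_n$ and $\|\widehat\theta_n-\theta_0\|<n^{-1/3}$.*

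*(b) $\sqrt n(\widehat\theta_n-\theta_0)$ converges in law to $\mathcal N(0,V)$, where $V=S^{-1}MS^{-1}$.*

*(c) If $\sigma^2(\theta_0)=\operatorname{Var}h(X_1,\theta_0)$ is finite, then $\sqrt n\,(H_n(\widehat\theta_n)-H_0)$ converges in law to $\mathcal N(0,\sigma^2(\theta_0))$.*

## 3. Selection Criteria Based on Pseudodistances

### 3.1. The Expected Overall Discrepancy

Removing from $R_\gamma(p_\theta,p_{\theta_0})$ the term that does not involve $\theta$ leaves the discrepancy $W_\theta$. It and its empirical version are

$$
W_\theta=-\frac1\gamma\ln H(\theta),\qquad Q_\theta=-\frac1\gamma\ln H_n(\theta). \tag{8}
$$

The quantity to be estimated is the expected overall discrepancy $E[W_{\widehat\theta_n}]$. The penalty in [7] involves the matrix

$$
M_\gamma=\frac{\int p^{\gamma-1}\dot p\,\dot p^t\,d\lambda}{\int p^{\gamma+1}d\lambda}-\frac{\big(\int p^\gamma\dot p\,d\lambda\big)\big(\int p^\gamma\dot p\,d\lambda\big)^t}{\big(\int p^{\gamma+1}d\lambda\big)^2}, \tag{9}
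$$

where $p$ and $\dot p$ are evaluated at $\theta_0$ and the integrals extend over $\{p>0\}$. This is the covariance matrix of the score $\dot p/p$ under the density proportional to $p^{\gamma+1}$. One more condition of [7] is needed, only to match $M_\gamma$ with $S$.

**(C4)** On a neighborhood of $\theta_0$, the derivatives in $\theta$ of $p_\theta^{\gamma+1}$ and of $p_\theta^\gamma\dot p_\theta$ are dominated by a $\lambda$-integrable function.

**Lemma 3.** *Under (C1), (C2) and (C4), $S=\gamma H_0M_\gamma$.*

### 3.2. Estimating the Expected Overall Discrepancy

Put

$$
z_n=Z_n(\theta_0)=\frac{P_np_{\theta_0}^\gamma-\int p_{\theta_0}^{\gamma+1}d\lambda}{\int p_{\theta_0}^{\gamma+1}d\lambda},\qquad
\kappa=P[k(\cdot,\theta_0)^2]=\frac{\int p_{\theta_0}^{2\gamma+1}d\lambda}{\big(\int p_{\theta_0}^{\gamma+1}d\lambda\big)^2}.
$$

Formula (11) below is Proposition 3 of [7]. We need neither the nonsingularity of $S$ nor the further domination condition (C5) of that paper.

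**Theorem 2.** *Under (C1), (C2) and (C4),*

$$
W_{\widehat\theta_n}=Q_{\widehat\theta_n}+\delta_n^tM_\gamma\delta_n+\frac1\gamma\Big(z_n-\frac{z_n^2}2\Big)+R_n+\frac1\gamma R_n', \tag{10}
$$

*where $R_n=o(\|\delta_n\|^2)$ and $R_n'=o(z_n^2)$ almost surely. Hence, whenever $\kappa$ and the expectations below are finite,*

$$
E[W_{\widehat\theta_n}]=E[Q_{\widehat\theta_n}]+E[\delta_n^tM_\gamma\delta_n]+\frac{1-\kappa}{2\gamma n}+E[R_n]+\frac1\gamma E[R_n']. \tag{11}
$$

The proofs of Theorem 1(b),(c) and Theorem 2 use only that $\widehat\theta_n$ tends to $\theta_0$ and is eventually a stationary point of $H_n$. They therefore cover every estimator with these two properties, including a global maximizer whenever it is consistent. If the properties hold only in probability, $o$ is replaced by $o_P$.

#### 3.2.1. Limit and Robustness Properties of $Q_{\widehat\theta_n}$

The same argument gives Propositions 4 and 5 of [7]. The statistical functional corresponding to $Q_{\widehat\theta_n}$ is $G\mapsto-\gamma^{-1}\ln\max_{\theta\in K}\int h(\cdot,\theta)\,dG$.

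**Proposition 1.** *Assume (C1)–(C3), with $S$ nonsingular.*

*(a) $Q_{\widehat\theta_n}\to W_{\theta_0}$ almost surely. If $\sigma^2(\theta_0)<\infty$, then $\sqrt n(Q_{\widehat\theta_n}-W_{\theta_0})$ converges in law to $\mathcal N\big(0,\sigma^2(\theta_0)/(\gamma H_0)^2\big)$.*

*(b) At every $x$ where the bounds in (C2) hold with $a(x)<\infty$, the influence function of the functional at $P$ equals $(1-k(x,\theta_0))/\gamma$.*

#### 3.2.2. The Remainders in Mean

Almost sure bounds on $R_n$ and $R_n'$ do not by themselves control their expectations. The following complement, which is not needed for Theorems 1 and 2, provides that control.

**Proposition 2.** *Assume (C1)–(C4), with $S$ nonsingular, and suppose that $h(\cdot,\theta_0)$, $a$ and $\ln p_{\theta_0}$ belong to $L^2(P)$. For the maximizer $\widehat\theta_n$ on $K$, all terms of (11) are finite, $E|R_n|+E|R_n'|=o(1/n)$, and*

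$$
E[W_{\widehat\theta_n}]=E[Q_{\widehat\theta_n}]+\frac1n\Big[\operatorname{tr}(M_\gamma V)+\frac{1-\kappa}{2\gamma}\Big]+o\Big(\frac1n\Big). \tag{12}
$$

## 4. Application to the Univariate Normal Family

Let $p_\theta$ be the normal density with mean $m$ and standard deviation $\sigma$, where $\theta=(m,\sigma)$. Let $K\subset\{\sigma>0\}$ be a closed ball centered at $\theta_0$.

**Proposition 3.** *For the normal family and the maximizer $\widehat\theta_n$ on $K$, the statistic*

$$
Q_{\widehat\theta_n}+\frac{(\gamma+1)(7\gamma^2+10\gamma+4)}{2(2\gamma+1)^{5/2}\,n}+\frac1{2\gamma n}\Big[1-\frac{\gamma+1}{\sqrt{2\gamma+1}}\Big] \tag{13}
$$

*estimates $E[W_{\widehat\theta_n}]$ with bias $o(1/n)$.*

The criterion in Proposition 6 of [7] uses an approximation for small $\gamma$ and has the middle term $2(\gamma+1)^2(2\gamma+1)^{-3/2}/n$ instead. By subtraction, its bias is

$$
\frac{\gamma(\gamma+1)(\gamma+2)}{2(2\gamma+1)^{5/2}\,n}+o\Big(\frac1n\Big).
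$$

This confirms that its bias tends to zero and measures the cost of the approximation.

## 5. Conclusions

After division by its mean, the empirical pseudodistance criterion is nearly affine between the true parameter and the estimator. The resulting identity (6) gives both the limit theorem and the bias formula of [7], under the hypotheses stated or presupposed there. Additional second moments are used only to show that the remainders are negligible in mean. The approximations made in [7] for linear regression are not examined here.

## Appendix A

**Proof of Lemma 1.** By (C2) and the mean value theorem, $h$, $\dot h$ and $\ddot h$ are bounded and Lipschitz on $K$, with constants at most a fixed multiple of the integrable function $h(x,\theta_0)+a(x)$. Thus $H$ can be differentiated twice under the integral, and $\ddot H$ is Lipschitz. By (3), $\dot H(\theta_0)=0$.

Since $\min_KH>0$, the triple $F_\theta=(k-1,\dot k,\ddot k)(\cdot,\theta)$ is also bounded and Lipschitz in $\theta$, with constant $L=C\,(1+h(\cdot,\theta_0)+a)$ for some $C$. Here the norm of a triple is the sum of the three norms. Differentiating $Pk(\cdot,\theta)=1$ gives $PF_\theta=0$. If $N$ is a finite $\rho$-net of $K$, then

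$$
\|Z_n\|_K\le\sum_{\theta\in N}\|P_nF_\theta\|+\rho\,P_nL. \tag{A1}
$$

By the strong law of large numbers, the right side tends to $\rho\,PL$ almost surely. Let $\rho\to0$ along a sequence. $\square$

**Proof of Lemma 2.** (a) If $\varepsilon=\|Z\|_K<1$, comparison with $\theta_0$ gives $H(\widehat\theta)\ge H_0(1-\varepsilon)/(1+\varepsilon)$. The claim follows from (3), the continuity of $H$ and the compactness of $K$.

(b) By Lemma 1, $\dot H(\widehat\theta)=-S\delta+O(\|\delta\|^2)$. Stationarity therefore gives

$$
\dot Z(\widehat\theta)=-\frac{1+Z(\widehat\theta)}{H(\widehat\theta)}\,\dot H(\widehat\theta)=\big(H_0^{-1}+O(\tau)\big)\big(S\delta+O(\|\delta\|^2)\big).
$$

This is (6) at $\widehat\theta$. Since $\|\ddot Z\|\le\tau$, the gradient $\dot Z$ varies by at most $\tau\|\delta\|$ on the segment, which proves (6). Integration along the segment gives (7). $\square$

From now on, $\tau_n=\|Z_n\|_K+\|\delta_n\|$. By (5) and Lemmas 1 and 2(a), almost surely $\tau_n\to0$ and $\widehat\theta_n$ is eventually an interior stationary point. Thus (6) and (7) apply to $Z_n$ for all large $n$.

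**Proof of Theorem 1.** The average $U_n=P_n\dot h(\cdot,\theta_0)=H_0\dot Z_n(\theta_0)$ has centered summands with covariance $M$. At $\theta=\theta_0$, (6) reads $U_n=S\delta_n+O(\tau_n\|\delta_n\|)$. As $S$ is nonsingular, once $\tau_n$ is below a fixed threshold we have

$$
\|\delta_n\|=O(\|U_n\|),\qquad \delta_n=S^{-1}U_n+O(\tau_n\|U_n\|). \tag{A2}
$$

Kolmogorov's criterion states that $b_n^{-1}\sum_{i\le n}Y_i\to0$ almost surely if the $Y_i$ are independent and centered, $b_n\uparrow\infty$ and $\sum_i\operatorname{Var}(Y_i)/b_i^2<\infty$. With $b_n=n^{2/3}$ it gives $n^{1/3}U_n\to0$, so (A2) proves (a). The central limit theorem for $U_n$ and (A2) prove (b).

Finally, (7) and $H(\widehat\theta_n)=H_0+O(\|\delta_n\|^2)$ give

$$
H_n(\widehat\theta_n)=H_0\big(1+Z_n(\theta_0)\big)+O(\|\delta_n\|^2). \tag{A3}
$$

The right side is $P_nh(\cdot,\theta_0)+O_P(1/n)$, so the central limit theorem proves (c). $\square$

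**Proof of Lemma 3.** The function $f_\theta=h(\cdot,\theta)^{1+1/\gamma}=p_\theta^{\gamma+1}/\int p_\theta^{\gamma+1}d\lambda$ is a probability density. By (C4), its first two derivatives are $\lambda$-dominated near $\theta_0$, so $\int\ddot f_{\theta_0}\,d\lambda=0$.

Where $p_{\theta_0}(x)=0$, nonnegativity forces $\dot p_{\theta_0}(x)=0$. Then $p_\theta^\gamma\dot p_\theta=o(\|\theta-\theta_0\|)$ at $x$, and $\ddot f_{\theta_0}(x)=0$. Elsewhere, with all functions evaluated at $\theta_0$, we have $h^{1/\gamma}=p/H_0$ and

$$
\ddot f=\Big(1+\frac1\gamma\Big)\Big(\frac{p\,\ddot h}{H_0}+\gamma f\,uu^t\Big),\qquad u:=\frac{\dot h}{\gamma h}.
$$

Integration gives $S=\gamma H_0\int uu^tf\,d\lambda$. By (2), $u$ differs from the score $\dot p/p$ by a constant vector. Also $\int uf\,d\lambda=P\dot h/(\gamma H_0)=0$. Hence $\int uu^tf\,d\lambda$ is the covariance of the score under $f$, which is $M_\gamma$. $\square$

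**Proof of Theorem 2.** By (5) and (8), $W_\theta-Q_\theta=\gamma^{-1}\ln(1+Z_n(\theta))$. Thus (10) holds exactly with

$$
R_n=\frac{\ln(1+Z_n(\widehat\theta_n))-\ln(1+z_n)}\gamma-\delta_n^tM_\gamma\delta_n,\qquad R_n'=\ln(1+z_n)-z_n+\frac{z_n^2}2. \tag{A4}
$$

The logarithms are finite because $H_n(\widehat\theta_n)\ge H_n(\theta_0)>0$ almost surely. For $|z|\le\tau_n\le1/2$, the derivative of $\ln(1+z)$ is $1+O(\tau_n)$. Together with (7) and Lemma 3, this gives the first of the bounds

$$
R_n=O(\tau_n\|\delta_n\|^2),\qquad R_n'=O(\tau_nz_n^2). \tag{A5}
$$

The second follows from the series of the logarithm. Since $E[z_n]=0$ and $E[z_n^2]=(\kappa-1)/n$, taking expectations in (10) gives (11). $\square$

This completes the proof of the two main results. The remaining proofs concern the complements.

**Proof of Proposition 1.** (a) We have $Q_{\widehat\theta_n}=-\gamma^{-1}\ln H_n(\widehat\theta_n)$. Apply (A3) for the convergence, and Theorem 1(c) with the delta method for the limit law.

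(b) Contaminating $P$ by a fraction $\varepsilon$ of mass at $x$ replaces $H$ by $H(1+Z)$, with $Z=\varepsilon(k(x,\cdot)-1)$. The derivations of (A2) and (A3) are deterministic and apply to this $Z$. They give $\delta=O(\varepsilon)$ and the maximum value $H_0[1+\varepsilon(k(x,\theta_0)-1)]+O(\varepsilon^2)$. Apply $-\gamma^{-1}\ln$ and differentiate at $\varepsilon=0$. $\square$

**Proof of Proposition 2.** By Lemma 2(a), there is $\eta>0$ such that (A2) and (A5) hold, with $\tau_n\le1/2$, whenever $\|Z_n\|_K\le2\eta$. In (A1), choose $\rho$ with $\rho\,PL\le\eta$ and a net $N$ containing $\theta_0$. Put $\ell=\ln k(\cdot,\theta_0)$ and

$$
T_n=\sum_{\theta\in N}\|P_nF_\theta\|+\rho\,|P_nL-PL|+|P_n\ell-P\ell|.
$$

Then $\|Z_n\|_K\le\eta+T_n$ and $|z_n|+\|U_n\|/H_0\le T_n$. We claim that, almost surely and for every $n$,

$$
\|\delta_n\|^2+|R_n|+|R_n'|=O(T_n^2). \tag{A6}
$$

If $T_n\le\eta$, this follows from (A2) and (A5). Suppose that $T_n>\eta$. The maximality of $\widehat\theta_n$ and (3) give $Z_n(\widehat\theta_n)\ge z_n$. With Jensen's inequality, we obtain

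$$
P\ell-T_n\le P_n\ell\le\ln(1+z_n)\le\ln(1+Z_n(\widehat\theta_n))\le\eta+T_n.
$$

As $\delta_n$ is bounded, (A4) shows that the left side of (A6) is $O(1+T_n^2)$. This is $O(T_n^2)$ because $T_n>\eta$, and the claim is proved.

We use the standard fact that nonnegative integrable variables converging in law to an integrable limit are uniformly integrable if and only if their means converge to the mean of the limit ([15], Theorems 3.5 and 3.6). For a centered scalar $g\in L^2(P)$, the variable $n(P_ng)^2$ has mean $P[g^2]$ and converges in law to $P[g^2]\chi_1^2$. It is therefore uniformly integrable. By the moment assumptions, $nT_n^2$ is bounded by a constant times a finite sum of such variables.

By (A6), the sequences $n|R_n|$, $n|R_n'|$ and $n\delta_n^tM_\gamma\delta_n$ are thus uniformly integrable. The first two tend to zero in probability by (A5), Theorem 1(b) and $z_n=O_P(n^{-1/2})$. The third converges in law to $\xi^tM_\gamma\xi$, with $\xi\sim\mathcal N(0,V)$. Their means therefore tend to $0$, $0$ and $\operatorname{tr}(M_\gamma V)$.

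Finally, $\kappa<\infty$ and $W_\theta$ is bounded on $K$, so $Q_{\widehat\theta_n}$ is integrable by (10). Now (11) gives (12). $\square$

**Proof of Proposition 3.** Put $y=(x-m)/\sigma$. Every derivative of $h$ or $p_\theta^{\gamma+1}$ is a polynomial in $y$ times a Gaussian factor, with coefficients bounded on compact subsets of $\{\sigma>0\}$. Hence (C1)–(C4) hold, with $h(\cdot,\theta_0)$ and $a$ bounded. Also, $\ln p_{\theta_0}$ is quadratic in $x$ and so belongs to $L^2(P)$.

Evaluate everything at $\theta_0$, and set $v=1/(\gamma+1)$ and $w=1/(2\gamma+1)$. Under the density $f$ in the proof of Lemma 3, $y$ is centered normal with variance $v$. Therefore

$$
u=\sigma^{-1}(y,\;y^2-v)^t,\qquad M_\gamma=\sigma^{-2}\operatorname{diag}(v,\,2v^2).
$$

In particular, $S$ is nonsingular and Proposition 2 applies.

Since $k=\sqrt{\gamma+1}\,e^{-\gamma y^2/2}$, we have $\kappa=(\gamma+1)/\sqrt{2\gamma+1}$. Under the density $k^2p/\kappa$, the variable $y$ is centered normal with variance $w$. Using $\dot h=\gamma H_0ku$ and Lemma 3, we find

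$$
\operatorname{tr}(M_\gamma V)=P\big[k^2u^tM_\gamma^{-1}u\big]=\kappa\Big[\frac wv+\frac{3w^2-2vw+v^2}{2v^2}\Big]=\frac{(\gamma+1)(7\gamma^2+10\gamma+4)}{2(2\gamma+1)^{5/2}}.
$$

Substitution in (12) completes the proof. $\square$
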